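# Clipped Discriminators Give Minimax Rates for Private Generative Models in Every $W_p$

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative model produces data by applying an unknown map to a $d$-dimensional Gaussian vector. We ask how accurately its law can be learned when the map is $\beta$-Hölder and the learner must be $\varepsilon$-differentially private. The map need not be injective, and the law need not have a density or lie on a manifold.

For all $d\ge2$, $\beta\ge1$ and $1\le p<\infty$, we show that the minimax error in the Wasserstein distance $W_p$ is, up to logarithmic factors,
$$n^{-\beta/(2\beta+d-2)}+(n\varepsilon)^{-\beta/(\beta+d-1)}+(n\varepsilon)^{-1/p}.$$
The upper bound holds under pure privacy, and the lower bound also covers approximate privacy. Taking $\varepsilon=1$ determines the non-private exponent for every finite $p$. The proof approximates $W_p^p$ by a hierarchy of finite discriminator classes in which larger classes have smaller ranges. The estimator is not computationally efficient.

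## 1 Introduction

Generative models are often trained on sensitive records so that synthetic data can be released in their place. A standard statistical model for this task assumes that each record equals $g(Z)$, where $Z$ is a low-dimensional latent variable and $g$ is smooth [8, 21, 22].

Two basic questions about this model are the cost of privacy and the optimal error in $W_2$ and higher-order distances. These distances, unlike $W_1$, strongly penalize misplacing a small part of the population. We answer both questions, up to logarithms, with one estimator.

### 1.1 Background on learning smooth generators

Let $Z\sim N(0,I_d)$, let $\mathcal G$ be a ball of $\beta$-Hölder maps $\mathbb R^d\to\mathbb R^D$, and let $P_g$ be the law of $g(Z)$. We observe $n$ independent samples from $P_{g^\star}$ for an unknown $g^\star\in\mathcal G$.

For a uniform latent variable and no privacy constraint, the minimax $W_1$ rate is $n^{-\beta/(2\beta+d-2)}$ up to logarithms [8, 22]. The upper bound uses the fact that $W_1$ is a norm of the difference of two measures, which fails for $p>1$. The comparison $W_p^p\lesssim W_1$ on bounded sets loses a factor $p$ in the exponent. The usual linearization of $W_p$ requires a density bounded below on a regular domain, whereas $P_g$ can have atoms, crossings and nearly touching sheets.

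Privacy adds a second difficulty. A $t$-net of $\mathcal G$ has about $\exp(t^{-d/\beta})$ elements. Selecting from it privately with tests of constant range costs $t^{-d/\beta}/(n\varepsilon)$. This gives $(n\varepsilon)^{-\beta/(\beta+d)}$, which is suboptimal even for $W_1$.

To state the correct rate, put
$$p_1=1+\frac{d-1}{\beta},\qquad p_2=2+\frac{d-2}{\beta},\qquad r=n^{-1/p_2}+(n\varepsilon)^{-1/\max(p,p_1)}.$$

**Theorem 1.1.** *Let $D\ge d\ge2$, $\beta\ge1$, $1\le p<\infty$, $n\ge3$ and $1/n\le\varepsilon\le1$. There are constants $c,C>0$, independent of $n$ and $\varepsilon$, such that the following hold.*

*(a) Some $\varepsilon$-differentially private estimator $\hat g\in\mathcal G$ satisfies*
$$\sup_{g\in\mathcal G}\big(\mathbb E\,W_p^p(P_{\hat g},P_g)\big)^{1/p}\le Cr(\log n)^C.$$

*(b) Every $(\varepsilon,\delta)$-differentially private estimator $\tilde P$ with $\delta\le\varepsilon$ satisfies*
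$$\sup_{g\in\mathcal G}\mathbb E\,W_p(\tilde P,P_g)\ge cr(\log n)^{-\beta/2}.$$

### 1.2 An approach to privacy: trading the range of discriminators against their number

Searching privately through $e^K$ functions bounded by $H$ costs about $KH/(n\varepsilon)$. We therefore construct classes $\mathcal F_1,\dots,\mathcal F_J$ in which $H$ decreases as $K$ increases, and for which
$$W_p^p(P,R)\lesssim\sum_{j=1}^J\max_{f\in\mathcal F_j}|Pf-Rf|+\text{a small remainder}.\tag{1}$$
Here $P$ is the true law, and $R$ ranges over a confidence set computed beforehand. In the terminology of Bai, Ma and Risteski [2], this is a *restricted approximability* property: the discriminators control a Wasserstein distance on a prescribed family of laws.

Up to logarithms, the class at latent resolution $h$ has $K=h^{-d}$ and $H=ht^{p-1}$, where $t=h^\beta$. Its contribution to $W_p^p$ is $t^{p-p_1}/(n\varepsilon)$ from privacy and $t^{p-p_2}/n$ from sampling. This explains the two critical exponents.

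### 1.3 Design of the estimator

Section 3 builds the confidence set. At each scale $t$, its members agree with $P$ up to a displacement of order $t$, a small relative change of mass, and a small exceptional mass.

Section 4 proves (1). We expand a dual potential along a chain of nets and clip each increment. The clipped increments are the discriminators. The clipping errors belong to a very large class, but they never have to be estimated: they vary slowly and have small support, so all members of the confidence set give them nearly the same mean.

Section 5 uses polylogarithmically many private discriminator selections to halve the current error, and then iterates. It also gives the lower bounds. Complete proofs are in the appendices.

### 1.4 Related work

Schreuder, Brunel and Dalalyan [21] bounded the risk of smooth generators without assuming a density. Chae [8] used optimal potentials between pairs of candidates as discriminators and proved the $W_1$ lower bound. The closest non-private result is that of Stéphanovitch, Aamari and Levrard [22]. They obtain near-minimax rates in $W_1$ and in Hölder integral probability metrics for arbitrary smooth maps of a torus.

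For $p>1$, Niles-Weed and Berthet [19] treat smooth densities, and Divol [10] treats densities bounded below on regular manifolds. In our model, the empirical measure attains $n^{-1/d}$ for $p<d$ by [16], with no gain from smoothness.

Without smoothness, the private $W_1$ rate on a $d$-dimensional cube is $(n\varepsilon)^{-1/d}$ [5, 14]. There are also instance-optimal guarantees [11], rates for smooth queries [9], and rates for smooth optimal transport maps [15]. We know of no published matching bounds for arbitrary smooth generators under privacy, or for $p>1$.

Several ingredients of the proof are classical. Lemma 3.1 is a form of private hypothesis selection [7] with Prokhorov-type tests. Lemma 4.1 uses Hopf–Lax regularization, and Lemma 4.2 uses piecewise approximation as in [4]. Truncation along a chain goes back to Bass [3] and Ossiander [20]. The training loop follows private multiplicative weights [12, 13], whose relation to adversarial generation is developed in [6]. The lower bounds use standard bump constructions and the coupling form of the private Assouad lemma [1].

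## 2 Preliminaries and Notation

Fix $L>0$ and let $k=\lceil\beta\rceil-1$. The class $\mathcal G$ consists of the $L$-Lipschitz maps $g:\mathbb R^d\to\mathbb R^D$ with $|g(0)|\le L$ whose derivatives of orders $1,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $L$. The family $\{P_g\}$ has bounded $W_p$-diameter.

Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,D,\beta,L,p$. The notation $\tilde O(\cdot)$ also hides a power of $\log n$ depending only on these parameters. We write $Pf=\int f\,dP$, write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, and put $[x]_H=\max(-H,\min(x,H))$.

**Privacy.** An algorithm $M$ is $(\varepsilon,\delta)$-differentially private if
$$\Pr(M(S)\in E)\le e^\varepsilon\Pr(M(S')\in E)+\delta$$
for all events $E$ and all datasets $S,S'$ differing in one record. We omit $\delta$ when it is zero. Privacy budgets add under adaptive composition.

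Suppose each statistic in a finite family $\mathcal S$ changes by at most $b$ when one record changes. With budget $\varepsilon_0$, and with probability at least $1-n^{-2}$:

- the exponential mechanism [18] selects a statistic whose value is within $2b\varepsilon_0^{-1}\log(n^2|\mathcal S|)$ of the optimum;
- the Laplace mechanism reports one statistic with error at most $2b\varepsilon_0^{-1}\log n$.

**Poincaré inequality.** If $V$ has a log-concave density on a convex body of diameter $\ell$, then for Lipschitz $F$ and $1\le q<\infty$,
$$\|F(V)-\mathbb EF(V)\|_q\le C_q\,\ell\,\|\nabla F(V)\|_q.\tag{2}$$
The case $q=1$ follows from the isoperimetric inequality of [17]. The general case follows by applying it to the signed $q$-th power of $F$ minus its median.

**Reductions for the upper bound.** We have $1<p_1\le p_2$ and $p_2\ge2$. Since $r$ is the same for all $p\le p_1$, we may assume $p\ge p_1$. Put $q=p/(p-1)$. We may also assume that $n$ is large and $r\le2^{-\beta}$, since otherwise a constant estimator suffices. Note that $r\ge r^p\ge1/n$.

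Choose a centered cube $\mathcal Z$ of side $O(\log n)$ with $\Pr(Z\notin\mathcal Z)\le n^{-2p}$, and let $\bar Z$ be $Z$ conditioned on $\mathcal Z$. All the sets $g(\mathcal Z)$ lie in one ball of radius $O(\log n)$. Let $\mathcal X$ be a $1/(4n)$-net of this ball with $\log|\mathcal X|\lesssim\log n$. Let $Q_g$ be the law of $g(\bar Z)$ rounded to $\mathcal X$.

Resampling $Z$ when it leaves $\mathcal Z$ shows that $W_p(P_g,Q_g)\lesssim1/n$. It also shows that the rounded sample is within total variation $1/n$ of a sample from $Q_g$. We therefore treat the data as i.i.d. from $P:=Q_{g^\star}$. It suffices to achieve $W_p(Q_{\hat g},P)=\tilde O(r)$ with probability $1-O(1/n)$.

The data are split into blocks of size $m=\lfloor n/(\log n)^2\rfloor$, and $\hat P$ denotes the empirical law of the current block. Every mechanism call has budget $\varepsilon_0=\varepsilon/(\log n)^{2p+4}$.

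**Scales.** Define
$$\lambda=(\log n)^2,\qquad h_j=2^{-j},\qquad t_j=h_j^\beta,\qquad \alpha_j=\frac{t_j}{\lambda h_j},\qquad H_j=\lambda^ph_jt_j^{p-1}.$$
Let $J$ be the largest integer with $t_J\ge r$. Then $1\le J\lesssim\log n$, $\alpha_j\le1$ and $H_j\ge(\lambda t_j)^p$.

For $t\in[r,1]$, the definition of $r$ gives
$$\frac{t^{p-p_1}}{n\varepsilon}\le r^p,\qquad \frac{t^{p-p_2}}n\le\frac{\max(1,r^{p-p_2})}n\le r^p.\tag{3}$$
Consequently, for $j\le J$,
$$h_j^{-d}H_j\Big(\frac1{n\alpha_j}+\frac1{n\varepsilon}\Big)=\lambda^{p+1}\frac{t_j^{p-p_2}}n+\lambda^p\frac{t_j^{p-p_1}}{n\varepsilon}=\tilde O(r^p).\tag{4}$$

## 3 Private Localization by Set Queries

For $A\subset\mathcal X$, let $A^t$ be its closed $t$-neighborhood in $\mathcal X$. Call two laws $R,R'$ on $\mathcal X$ *$(t,\alpha,\eta)$-close* if, for every $A$,
$$R(A)\le e^\alpha R'(A^t)+\eta\qquad\text{and}\qquad R'(A)\le e^\alpha R(A^t)+\eta.$$
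The factor $e^\alpha$ absorbs the main sampling fluctuation of a set's mass, which allows $\eta$ to be small.

**Lemma 3.1.** *There are deterministic numbers $\eta_j$ with $\eta_jH_j=\tilde O(r^p)$ for which the following holds. Using one block and $J$ mechanism calls, one can construct a closed convex set $\mathcal U$ of laws on $\mathcal X$ such that:*

1. *any two members of $\mathcal U$ are $(6t_j,4\alpha_j,\eta_j)$-close for all $1\le j\le J$;*
2. *$P\in\mathcal U$ with probability $1-\tilde O(n^{-2})$.*

The next lemma identifies functions whose means are already nearly determined by $\mathcal U$.

**Lemma 3.2.** *Let $P,R$ be $(6t,4\alpha,\eta)$-close with $\alpha\le1$, let $\psi:\mathcal X\to[-H,H]$, and let $X\sim P$. Put $B_X=\{X\}^{6t}$, and let $E$ be the event that $\psi$ is nonzero somewhere on $B_X$. Then*
$$|P\psi-R\psi|\lesssim\mathbb E\Big[\max_{B_X}\psi-\min_{B_X}\psi\Big]+\alpha H\Pr(E)+\eta H.$$

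Both lemmas are proved in Appendix A.

## 4 Restricted Approximability for $W_p$

### 4.1 Regular dual potentials

A nonnegative $1$-Lipschitz function $a$ is an *envelope* of $\varphi:\mathbb R^D\to\mathbb R$ if
$$|\varphi(y)-\varphi(x)|\le|y-x|\,\big(a(x)+|y-x|\big)^{p-1}\quad\text{for all }x,y.\tag{5}$$

**Lemma 4.1.** *Let $c_p=1/(p8^p)$. For any laws $P,R$ on $\mathcal X$, there is a function $\varphi$ with an envelope $a$ such that*
$$P\varphi-R\varphi\ge c_pW_p^p(P,R),\qquad Pa^p\le W_p^p(P,R).$$

Fix a current generator $g\in\mathcal G$ and a radius $w$ with $2^\beta\lambda r\le w\le\operatorname{diam}\mathcal X$. Put $U=g(\bar Z)$. Let $\Phi$ be the class of functions $\varphi$ that satisfy $\mathbb E\varphi(U)=0$ and have an envelope with $\|a(U)\|_p\le4w$.

**Lemma 4.2.** *Every $\varphi\in\Phi$ satisfies $|\varphi|\le H_0$ on $\mathcal X$. There are subsets $\Phi_0=\{0\},\Phi_1,\dots,\Phi_J$ of $\Phi$, with $\log|\Phi_j|\lesssim h_j^{-d}\log n$, such that every $\varphi\in\Phi$ has approximants $\varphi_j\in\Phi_j$ satisfying*
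$$\|(\varphi-\varphi_j)(U)\|_q\le\lambda h_jw^{p-1}.\tag{6}$$

It matters that the nets lie inside $\Phi$. The approximation errors then inherit a bound of the form (5), and that bound survives clipping.

### 4.2 Clipped increments

For $1\le j\le J$, define
$$\mathcal F_j=\Big\{[\varphi-\varphi']_{2H_j}:\ \varphi\in\Phi_j,\ \varphi'\in\Phi_{j-1},\ \|(\varphi-\varphi')(U)\|_q\le3\lambda h_jw^{p-1}\Big\}.$$
These classes are nonempty, depend only on $(g,w)$, and satisfy $\log|\mathcal F_j|=\tilde O(h_j^{-d})$.

**Theorem 4.3.** *If $P,R\in\mathcal U$ are both within $W_p$-distance $w$ of $Q_g$, then*
$$c_pW_p^p(P,R)\le\sum_{j=1}^J\max_{f\in\mathcal F_j}|Pf-Rf|+O\Big(\frac{w^p}{\log n}\Big)+\tilde O(r^p).$$

The proof, in Appendix B.3, telescopes the potential from Lemma 4.1 along its approximants. The clipping error at level $j$ vanishes near $X\sim P$ except with probability $O((w/\lambda t_j)^p)$. This probability is small enough that moving the affected mass by $O(t_j)$ changes the mean by only $O(w^p/\lambda)$. Lemma 3.2 then bounds the error.

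The same classes also generalize.

**Lemma 4.4.** *Suppose $W_p(Q_g,P)\le w$, and let $\hat P$ come from a block independent of $(g,w)$. With probability $1-\tilde O(n^{-2})$,*
$$\max_j\max_{f\in\mathcal F_j}|\hat Pf-Pf|=\tilde O\big((rw)^{p/2}\big).$$

## 5 Minimax Rates for Smooth Generators

### 5.1 Private training

A *phase* takes a pair $(g,w)$ and a fresh block. Let $\mathcal C$ be the set of laws $\pi$ on $\mathcal X^2$ whose first marginal is $Q_g$, whose second marginal $R_\pi$ lies in $\mathcal U$, and which satisfy $\sum\pi(x,y)|x-y|^p\le w^p$. Associate with $\pi$ the probability vector
$$z_{xy}(\pi)=\frac{|x-y|^p\pi(x,y)}{w^p},\qquad z_*(\pi)=1-\sum_{x,y}z_{xy}(\pi).$$
The map $z$ is affine and injective on the compact convex set $\mathcal C$.

Put $\tau=c_p(w/5)^p/(12J)$. Repeat the following steps for at most $T=\lceil C_1(\log n)^{2p+1}\rceil$ rounds.

1. Choose $\pi\in\mathcal C$ maximizing the Shannon entropy of $z(\pi)$, and set $R=R_\pi$.
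2. For each $j$, select $f_j\in\mathcal F_j$ by the exponential mechanism, maximizing $|\hat Pf-Rf|$. Obtain an estimate $y_j$ of $\hat Pf_j$ by the Laplace mechanism.
3. If $|y_j-Rf_j|\le3\tau$ for all $j$, stop and return $g'\in\mathcal G$ with $W_p(Q_{g'},R)\le w/4$.
4. Otherwise add the constraints $|R_\pi f_j-y_j|\le2\tau$, for all $j$, to $\mathcal C$.

In step 3, take the first suitable generator in a fixed sequence whose laws are dense in $\{Q_g\}$. If a step is infeasible or the rounds run out, return $g$.

**Lemma 5.1.** *There are constants $C_0,C_1$ with the following property. Suppose $P\in\mathcal U$, $W_p(Q_g,P)\le w$, and $(\log n)^{C_0}r\le w\le\operatorname{diam}\mathcal X$. Then, with probability $1-\tilde O(n^{-2})$, the phase returns $g'$ with $W_p(Q_{g'},P)\le w/2$.*

*Proof of Theorem 1.1(a).* Construct $\mathcal U$. Start from a fixed generator and $w=\operatorname{diam}\mathcal X$. While $w\ge(\log n)^{C_0}r$, run a phase and halve $w$.

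There are $O(\log n)$ phases, so the blocks suffice. On every input there are $O((\log n)^{2p+3})$ mechanism calls, so the total budget is at most $\varepsilon$ for large $n$. By Lemmas 3.1 and 5.1, the invariant $W_p(Q_g,P)\le w$ holds throughout with probability $1-O(1/n)$. The reductions of Section 2 finish the proof. ∎

The upper bound uses only log-concavity and exponential tails of the latent density. It therefore holds for every fixed log-concave latent density, including the uniform density on a cube, with constants depending on that density.

### 5.2 Lower bounds

**Proposition 5.2.** *For every $p\ge1$, every $(\varepsilon,\delta)$-private estimator with $\delta\le\varepsilon$ satisfies*
$$\sup_{g\in\mathcal G}\mathbb E\,W_p(\tilde P,P_g)\gtrsim n^{-1/p_2}+(n\varepsilon)^{-1/p_1}+\frac{(n\varepsilon)^{-1/p}}{\log^{\beta/2}(en\varepsilon)}.$$

This implies Theorem 1.1(b). The first two terms come from many small perturbations in the bulk, and the third from one perturbation in the Gaussian tail. Every estimator is $(1,1)$-private, so the non-private problem is included.

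**Corollary 5.3.** *Up to logarithmic factors, the non-private minimax $W_p$ rate is $n^{-1/\max(p,p_2)}$ for every $1\le p<\infty$. For $p\le p_2$, the private rate matches it, again up to logarithmic factors, exactly when $\varepsilon\gtrsim n^{\max(p,p_1)/p_2-1}$.*

## 6 Conclusion

We have determined the private and non-private minimax exponents for smooth Gaussian-latent generators in every Wasserstein distance of finite order. No geometric regularity of the generated law is needed.

The logarithmic factors, the dependence of the constants on $D$, and the existence of efficient algorithms remain open. For compactly supported latent variables, our tail lower bound does not apply, and we do not claim that the term $(n\varepsilon)^{-1/p}$ is sharp.

## References

1. J. Acharya, Z. Sun, H. Zhang. Differentially private Assouad, Fano, and Le Cam. ALT, 2021.
2. Y. Bai, T. Ma, A. Risteski. Approximability of discriminators implies diversity in GANs. arXiv:1806.10586.
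3. R. Bass. Law of the iterated logarithm for set-indexed partial sum processes with finite variance. *Z. Wahrsch. Verw. Gebiete*, 1985.
4. M. Birman, M. Solomjak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*, 1967.
5. M. Boedihardjo, T. Strohmer, R. Vershynin. Private measures, random walks, and synthetic data. *Probab. Theory Related Fields*, 2024.
6. O. Bousquet, R. Livni, S. Moran. Synthetic data generators: sequential and private. NeurIPS, 2020.
7. M. Bun, G. Kamath, T. Steinke, Z. S. Wu. Private hypothesis selection. NeurIPS, 2019.
8. M. Chae. Rates of convergence for nonparametric estimation of singular distributions using generative adversarial networks. arXiv:2202.02890.
9. R. Ding, Y. He, Y. Zhu. Minimax optimal differentially private synthetic data for smooth queries. arXiv:2602.01607.
10. V. Divol. Measure estimation on manifolds: an optimal transport approach. arXiv:2102.07595.
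11. V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. NeurIPS, 2024.
12. M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS, 2012.
13. M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
14. Y. He, R. Vershynin, Y. Zhu. Algorithmically effective differentially private synthetic data. COLT, 2023.
15. C. Lalanne, D. Rodríguez-Vítores, F. Iutzeler, J.-M. Loubes. Minimax private estimation of smooth optimal-transport maps. arXiv:2606.04683.
16. M. Ledoux, J.-X. Zhu. On optimal matching of Gaussian samples III. *Probab. Math. Statist.*, 2021.
17. L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures & Algorithms*, 1993.
18. F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.
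19. J. Niles-Weed, Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.
20. M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 1987.
21. N. Schreuder, V.-E. Brunel, A. Dalalyan. Statistical guarantees for generative models without domination. arXiv:2010.09237.
22. A. Stéphanovitch, E. Aamari, C. Levrard. Wasserstein generative adversarial networks are minimax optimal distribution estimators. arXiv:2311.18613.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Closeness composes. If $R,R'$ are $(t,\alpha,\eta)$-close and $R',R''$ are $(t',\alpha',\eta')$-close, then $R,R''$ are $(t+t',\alpha+\alpha',e^{\alpha'}\eta+e^\alpha\eta')$-close.

Fix $j$ and omit it from $t,h,\alpha$. By the Kolmogorov–Tikhomirov bound, the unit $\beta$-Hölder ball on the unit cube has sup-norm entropy $O(s^{-d/\beta})$ at radius $s$. After rescaling, $\mathcal G$ has a $t/2$-net in sup norm on $\mathcal Z$ of log-cardinality $\tilde O(h^{-d})$. Let $\mathcal N$ be the corresponding set of laws $Q_g$. Since $t\ge1/n$, some $Q^\circ\in\mathcal N$ can be coupled with $P$ at distance at most $t$. Thus $Q^\circ$ and $P$ are $(t,0,0)$-close.

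For each ordered pair $Q,Q'\in\mathcal N$, choose a set $A$ maximizing $Q(A)-e^{2\alpha}Q'(A^{2t})$. Let $\mathcal A$ consist of these sets and their $t$-neighborhoods. Define
$$s(Q)=\max_{A\in\mathcal A}\max\big\{0,\ Q(A)-e^\alpha\hat P(A^t),\ \hat P(A)-e^\alpha Q(A^t)\big\}.$$
For the set chosen for $(Q,Q')$,
$$Q(A)\le e^\alpha\hat P(A^t)+s(Q)\le e^{2\alpha}Q'(A^{2t})+e^\alpha s(Q')+s(Q).$$
By the choice of $A$, any $Q,Q'\in\mathcal N$ are therefore $\big(2t,2\alpha,e(s(Q)+s(Q'))\big)$-close.

For a fixed set $B$, Bernstein's inequality gives, with probability at least $1-2e^{-x}$,
$$|\hat P(B)-P(B)|\le\sqrt{\frac{2P(B)x}m}+\frac xm\le\frac\alpha4P(B)+\frac{3x}{\alpha m}.$$
Apply this to all $A$ and $A^t$ with $A\in\mathcal A$, taking $x=\log(4n^2|\mathcal A|)$. Since $Q^\circ(A)\le P(A^t)$ and $P(A)\le Q^\circ(A^t)$, we obtain $s(Q^\circ)\lesssim x/(\alpha m)$ with probability at least $1-n^{-2}$.

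The score $s$ has sensitivity at most $e/m$. Let $Q_j$ be the output of the exponential mechanism minimizing it. With probability at least $1-2n^{-2}$, the laws $Q_j$ and $P$ are $(3t_j,2\alpha_j,\eta_j')$-close, for a deterministic
$$\eta_j'=\tilde O\Big(h_j^{-d}\Big(\frac1{n\alpha_j}+\frac1{n\varepsilon}\Big)\Big).$$

Let $\mathcal U$ consist of all laws that are $(3t_j,2\alpha_j,\eta'_j)$-close to $Q_j$ for every $j$. These are finitely many linear constraints. Composition gives the first assertion with $\eta_j=2e^2\eta_j'$, and a union bound gives the second. Finally, (4) gives $\eta_jH_j=\tilde O(r^p)$. ∎

### A.2 Proof of Lemma 3.2

By treating positive and negative parts separately, we may assume $\psi\ge0$. Let $\overline\psi(x)$ and $\underline\psi(x)$ be the maximum and minimum of $\psi$ on $\{x\}^{6t}$. For each $s$,
$$\{\psi>s\}^{6t}=\{\overline\psi>s\},\qquad \{\underline\psi>s\}^{6t}\subset\{\psi>s\}.$$
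Apply closeness to these sets and integrate over $s\in[0,H]$. This gives
$$e^{-4\alpha}P\underline\psi-\eta H\le R\psi\le e^{4\alpha}P\overline\psi+\eta H.$$
Now use $\underline\psi\le\psi\le\overline\psi$ and $P\overline\psi\le H\Pr(E)$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $\Gamma$ be the support of an optimal coupling of $R$ and $P$. By Kantorovich duality, there are functions $u,v$ on their respective supports with $v(y)-u(x)\le|x-y|^p$, and with equality on $\Gamma$. For $\xi\in\mathbb R^D$, define
$$F(\xi)=\min_{x\in\operatorname{supp}R}\big\{u(x)+2^p|\xi-x|^p\big\},\qquad a(\xi)=\min_{(x,y)\in\Gamma}\max(|\xi-x|,|\xi-y|).$$
We have $F\le u$ on $\operatorname{supp}R$ and $F\ge v$ on $\operatorname{supp}P$. Hence $PF-RF\ge W_p^p(P,R)$. The function $a$ is $1$-Lipschitz, and $a(y)\le|x-y|$ for $(x,y)\in\Gamma$. Hence $Pa^p\le W_p^p(P,R)$.

Let $x'$ attain $F(\xi)$, put $\rho=|\xi-x'|$, and let $(x,y)$ attain $a(\xi)$. Then
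$$u(x')+2^p\rho^p\le u(x)+2^pa(\xi)^p,$$
while
$$u(x')\ge v(y)-|x'-y|^p\ge u(x)-2^{p-1}\big(\rho^p+a(\xi)^p\big).$$
Together these give $\rho^p\le3a(\xi)^p$.

Let $s=|\xi'-\xi|$. Using $x'$ as a competitor in the definition of $F(\xi')$, we get
$$F(\xi')-F(\xi)\le2^p\big((\rho+s)^p-\rho^p\big)\le p2^ps\,(3a(\xi)+s)^{p-1}.$$
Exchange $\xi$ and $\xi'$ and use $a(\xi')\le a(\xi)+s$. This yields
$$|F(\xi')-F(\xi)|\le p8^ps\,(a(\xi)+s)^{p-1}.$$
Take $\varphi=c_pF$. ∎

### B.2 Proof of Lemma 4.2

Both $U$ and $\mathcal X$ lie in a ball of radius $O(\log n)$. Since $a$ is $1$-Lipschitz and $\|a(U)\|_p\le4w\lesssim\log n$, we have $a\lesssim\log n$ on this ball. By (5) and $\mathbb E\varphi(U)=0$, it follows that $|\varphi|\lesssim(\log n)^p$ there. For large $n$ this is at most $H_0=\lambda^p$.

Put $F=\varphi\circ g$. By (5), $|\nabla F|\le L(a\circ g)^{p-1}$ almost everywhere, so $\|\nabla F(\bar Z)\|_q\lesssim w^{p-1}$. Divide $\mathcal Z$ into $h_j^{-d}$ equal cubes, and let $A_jF$ equal the conditional mean of $F(\bar Z)$ on each cube. Applying (2) on each cube and summing gives
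$$\|(F-A_jF)(\bar Z)\|_q\lesssim h_jw^{p-1}\log n.\tag{7}$$
Since $A_0F=0$, this proves (6) for $j=0$.

For $j\ge1$, round each cube mean down to a multiple of $h_jw^{p-1}$. Because $h_j,w\ge1/n$, each rounded mean has $n^{O(1)}$ possible values. Form $\Phi_j$ by choosing one member of $\Phi$ for each vector of rounded means that occurs. By (7), two members with the same vector are at distance $O(h_jw^{p-1}\log n)$ in the norm of (6). This is at most $\lambda h_jw^{p-1}$ for large $n$. ∎

### B.3 Proof of Theorem 4.3

Since $W_p(Q_g,P)\le w$ and rounding moves $U$ by at most $w$, we can couple $U$ with $X\sim P$ so that $\|U-X\|_p\le2w$.

Take $\varphi$ and its envelope from Lemma 4.1. The envelope has $L^p(P)$ norm at most $W_p(P,R)\le2w$, so its $L^p$ norm at $U$ is at most $4w$. After subtracting a constant, we therefore have $\varphi\in\Phi$. Let $\varphi_j$ be its approximants, and put $\Delta_j=\varphi-\varphi_j$.

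**Decomposition.** For $1\le j\le J$, define
$$f_j=[\Delta_{j-1}-\Delta_j]_{2H_j},\qquad \psi_j=[\Delta_{j-1}]_{H_{j-1}}-[\Delta_j]_{H_j}-f_j.$$
Also put $\psi_*=[\Delta_J]_{H_J}$. We have $\Delta_{j-1}-\Delta_j=\varphi_j-\varphi_{j-1}$, so (6) gives $f_j\in\mathcal F_j$. Since $\varphi=[\Delta_0]_{H_0}$ on $\mathcal X$,
$$\varphi=\sum_{j=1}^Jf_j+\sum_{j=1}^J\psi_j+\psi_*\quad\text{on }\mathcal X.\tag{8}$$
The ratio $H_{j-1}/H_j$ is a constant greater than one. Hence $|\psi_j|\lesssim H_j$, and $\psi_j$ vanishes wherever both $|\Delta_{j-1}|$ and $|\Delta_j|$ are at most $H_j$.

**Local variation.** Fix $j$ and write $t=t_j$. Let $a$ be the maximum of the envelopes of $\varphi,\varphi_{j-1},\varphi_j$. Put $Y=a(U)+|U-X|$, so that $\|Y\|_p\lesssim w$ and $a(X)\le Y$. For $y\in B_X=\{X\}^{6t}$ and $i\in\{j-1,j\}$, inequality (5) gives
$$|\Delta_i(y)-\Delta_i(U)|\le2(Y+6t)^p,\tag{9}$$
$$|\Delta_i(y)-\Delta_i(X)|\le12t\,(Y+6t)^{p-1}.\tag{10}$$

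**Size of the support.** Let $E$ be the event that $\psi_j$ is nonzero somewhere on $B_X$. If $Y\le\lambda t/8$ and $\lambda\ge48$, the right side of (9) is at most $(\lambda t)^p/2\le H_j/2$. So on $E$, either $Y>\lambda t/8$, or $|\Delta_i(U)|>H_j/2$ for some $i\in\{j-1,j\}$. Markov's inequality and (6) yield
$$\Pr(E)\lesssim\Big(\frac w{\lambda t}\Big)^p+\Big(\frac{\lambda h_jw^{p-1}}{H_j}\Big)^q=2\Big(\frac w{\lambda t}\Big)^p.\tag{11}$$

**The clipping errors are negligible.** Clipping is $1$-Lipschitz. By (10), Hölder's inequality and (11),
$$\mathbb E\Big[\max_{B_X}\psi_j-\min_{B_X}\psi_j\Big]\lesssim t\,\mathbb E\big[(Y+t)^{p-1}\mathbf 1_E\big]\lesssim tw^{p-1}\Pr(E)^{1/p}+t^p\Pr(E)\lesssim\frac{w^p}\lambda.$$
Also $\alpha_jH_j\Pr(E)=\lambda^{p-1}t^p\Pr(E)\lesssim w^p/\lambda$. Since $P,R\in\mathcal U$, Lemmas 3.1 and 3.2 give
$$|P\psi_j-R\psi_j|\le O(w^p/\lambda)+\tilde O(r^p).\tag{12}$$

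The same calculation applies to $\psi_*$ at level $J$. In that case the bound (11) is automatic, because $w\ge2^\beta\lambda r\ge\lambda t_J$.

Finally, integrate (8) against $P-R$, apply (12) to the $J+1$ error terms, and use $(J+1)/\lambda\lesssim1/\log n$. ∎

### B.4 Proof of Lemma 4.4

Fix $f\in\mathcal F_j$. Couple $U$ and $X$ as above, and define $Y$ using the maximum of the two envelopes associated with $f$. Then $|f(X)-f(U)|\le\min(4H_j,2Y^p)$, so
$$Pf^2\lesssim\mathbb Ef(U)^2+H_jw^p.$$

If $p\ge2$, then $q\le2$, and
$$\mathbb Ef(U)^2\le(2H_j)^{2-q}(3\lambda h_jw^{p-1})^q=\tilde O(h_j^2t_j^{p-2}w^p).$$
In this case, (3) gives $h_j^{2-d}t_j^{p-2}/n=t_j^{p-p_2}/n\le r^p$.

If $p<2$, then $\mathbb Ef(U)^2\le\|f(U)\|_q^2=\tilde O(h_j^2w^{p-2}w^p)$. Since $p_2\ge2$ and $t_j,w\ge r$,
$$h_j^{2-d}w^{p-2}/n=t_j^{2-p_2}w^{p-2}/n\le r^{p-p_2}/n\le r^p.$$

By (4), we also have $h_j^{-d}H_j/n=\tilde O(r^p)$. Thus $h_j^{-d}Pf^2/n=\tilde O(r^pw^p)$ in both cases.

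Put $x=\log(2n^2|\mathcal F_j|)=\tilde O(h_j^{-d})$. By Bernstein's inequality, with probability at least $1-n^{-2}$, all $f\in\mathcal F_j$ satisfy
$$|\hat Pf-Pf|\lesssim\sqrt{\frac{xPf^2}m}+\frac{xH_j}m=\tilde O\big((rw)^{p/2}\big).$$
Take a union bound over $j$. ∎

## C Proofs for Section 5

### C.1 Proof of Lemma 5.1

Condition on everything before the phase. At level $j$, the statistics in step 2 have sensitivity at most $4H_j/m$. By (4), each mechanism call has error
$$\tilde O\big(h_j^{-d}H_j/(n\varepsilon)\big)=\tilde O(r^p)$$
with probability at least $1-n^{-2}$.

None of the logarithmic exponents so far depends on $C_0$, and $\tau\gtrsim w^p/\log n$. Choose $C_0$ large. Then, with probability $1-\tilde O(n^{-2})$, all mechanism errors and all sampling errors in Lemma 4.4 are at most $\tau$. We work on this event.

**Feasibility.** An optimal coupling of $Q_g$ and $P$ belongs to the initial set $\mathcal C$. It is never removed, because $|Pf_j-y_j|\le2\tau$.

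**Number of rounds.** Let $\pi,\pi'$ belong to the initial set $\mathcal C$. Take $f\in\mathcal F_j$, and let $a$ be the maximum of its two envelopes, so that $Q_ga^p\lesssim w^p$. The couplings share their first marginal. By (5) and Hölder's inequality,
$$\begin{aligned}|R_\pi f-R_{\pi'}f|&=\Big|\sum_{x,y}(\pi-\pi')(x,y)\,\big(f(y)-f(x)\big)\Big|\\
&\le2\Big(\sum|\pi-\pi'|\,|x-y|^p\Big)^{1/p}\Big(\sum(\pi+\pi')\,\big(a(x)+|x-y|\big)^p\Big)^{1/q}\\
&\lesssim w^p\,\|z(\pi)-z(\pi')\|_{\ell_1}^{1/p}.\end{aligned}$$

Now let $\pi,\pi'$ be consecutive iterates. For some $j$, we have $|R_\pi f_j-y_j|>3\tau$ and $|R_{\pi'}f_j-y_j|\le2\tau$. Therefore
$$\|z(\pi)-z(\pi')\|_{\ell_1}\gtrsim(\tau/w^p)^p\gtrsim J^{-p}.$$

By Pinsker's inequality, entropy is $1$-strongly concave in $\ell_1$. The vector $z(\pi)$ maximizes entropy over a convex set containing $z(\pi')$. So the entropy drops by at least
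$$\tfrac12\|z(\pi)-z(\pi')\|_{\ell_1}^2\gtrsim J^{-2p}.$$
It always lies between $0$ and $\log(|\mathcal X|^2+1)\lesssim\log n$. For large $C_1$, the stopping condition is therefore met within $T$ rounds.

**Accuracy.** At the stopping round, every $f\in\mathcal F_j$ satisfies
$$|Pf-Rf|\le\tau+|\hat Pf-Rf|\le2\tau+|\hat Pf_j-Rf_j|\le6\tau.$$
Theorem 4.3 now gives
$$c_pW_p^p(P,R)\le\tfrac12c_p(w/5)^p+O(w^p/\log n)+\tilde O(r^p)\le c_p(w/5)^p$$
for large $C_0$ and $n$. Thus $W_p(P,R)\le w/5$. Since $P=Q_{g^\star}$, the dense sequence contains a suitable $g'$. It satisfies $W_p(Q_{g'},P)\le w/4+w/5\le w/2$. ∎

### C.2 Proof of Proposition 5.2

On neighboring datasets, the output laws of an $(\varepsilon,\delta)$-private algorithm differ in total variation by at most $e^\varepsilon-1+\delta\le3\varepsilon$. Couple samples from two laws $\mu,\nu$ record by record. The resulting output laws $M_\mu,M_\nu$ satisfy
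$$\mathrm{TV}(M_\mu,M_\nu)\le3n\varepsilon\,\mathrm{TV}(\mu,\nu).\tag{13}$$

The maps below take values in $\mathbb R^d$, fix the origin, and have uniformly bounded Lipschitz constants, derivatives and Hölder seminorms of the required orders. Multiplying them by a fixed small constant and padding with zeros places them in $\mathcal G$. This changes distances only by a constant factor.

**Perturbations in the bulk.** Divide $[0,1]^d$ into cubes $I$ of side $h$ with lower corners $z_I$. Let $\omega\ge0$ be a nonzero smooth function supported in $[1/3,2/3]^d$. Put $b=ch^{\beta-1}$, where $c$ is a small constant. For $\theta\in\{0,1\}^{h^{-d}}$, let $\mu_\theta$ be the law of $g_\theta(Z)$, where
$$g_\theta(z)=z+bh\sum_I\theta_I\,\omega\Big(\frac{z-z_I}h\Big)e_1.$$
This map is a diffeomorphism of each cube, and it changes the Gaussian density there by a factor $1+O(b)$. If $\theta,\theta'$ differ in one coordinate, their laws therefore have total variation distance $O(bh^d)$ and squared Hellinger distance $O(b^2h^d)$.

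Choose a smooth $\chi$, compactly supported in $(0,1)^d$, with $\chi(y)=y_1$ on $[1/4,3/4]^d$. For any $\theta,\theta'$, the function
$$F(x)=\sum_I(\theta_I-\theta_I')\,h\,\chi\Big(\frac{x-z_I}h\Big)$$
is $O(1)$-Lipschitz. For small $c$, displaced points stay in the region where $\chi$ is linear. Hence
$$W_1(\mu_\theta,\mu_{\theta'})\gtrsim\mu_\theta F-\mu_{\theta'}F=bh\sum_I(\theta_I-\theta'_I)^2\,\mathbb E\,\omega\Big(\frac{Z-z_I}h\Big)\gtrsim bh^{d+1}\|\theta-\theta'\|_{\ell_1}.$$

By Assouad's lemma, the worst-case $W_1$ risk is $\gtrsim bh\asymp h^\beta$ whenever the output laws for neighboring $\theta$ are within total variation $1/2$. For small $c$, this holds for both of the following choices:

- $h=1/\lceil n^{1/(2\beta+d-2)}\rceil$, by tensorization of the Hellinger distance, since $nb^2h^d\le c^2$;
- $h=1/\lceil(n\varepsilon)^{1/(\beta+d-1)}\rceil$, by (13), since $n\varepsilon bh^d\le c$.

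As $W_p\ge W_1$, these give the terms $n^{-1/p_2}$ and $(n\varepsilon)^{-1/p_1}$.

**A perturbation in the tail.** Choose $s$ with $\Pr(Z_1>s)=1/(10n\varepsilon)$. Then $1\le s\lesssim\sqrt{\log(en\varepsilon)}$. Let $\omega_1\ge0$ be a nonzero smooth function supported in $[0,1]$. Compare the identity map with
$$g(z)=z+cs^{-\beta}\omega_1\big(s(z_1-s)\big)e_1.$$
The two maps agree when $z_1\le s$. By (13), the corresponding output laws are within total variation $3/10$.

For small $c$, the first coordinate of $g$ is an increasing function of $z_1$. It is therefore the optimal transport map between the first marginals. On $[s,s+1/s]$, the Gaussian density is $\gtrsim s\Pr(Z_1>s)$. It follows that
$$W_p^p\big(N(0,I_d),P_g\big)\ge c^ps^{-\beta p}\,\mathbb E\,\omega_1\big(s(Z_1-s)\big)^p\gtrsim\frac{s^{-\beta p}}{n\varepsilon}.$$
Le Cam's two-point bound gives the third term. The maximum of the three lower bounds is at least one third of their sum. ∎
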